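# Budgeted Connected Submodular Maximization: The Degree Factor Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing a connected set of router locations, of total cost at most $B$, that maximizes a nondecreasing submodular function. Kuo, Lin, and Tsai gave a $(\Delta+1)O(\sqrt B)$-approximation algorithm, where $\Delta$ is the maximum degree of the graph. Each factor can be improved separately: ratios $O(\sqrt B)$ and $O(\Delta\log B)$ are both attainable in polynomial time. We prove that the two improvements cannot be combined. For every fixed $\varepsilon>0$, no randomized algorithm making polynomially many value queries achieves ratio $\Delta^{1-\varepsilon}B^{o(1)}$. This holds for matroid rank functions, allows a constant-factor budget violation, and uses no complexity assumption. Moreover, for every $\Delta\ge3$, every integer $c\ge1$, and all sufficiently large $B$, an algorithm making $n^c$ queries on $n$-vertex graphs has ratio $\Omega(\Delta/(c\log\Delta)^3)$. Thus, in the value oracle model, the optimal exponent of $\Delta$ is exactly one once the dependence on $B$ is subpolynomial.

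## I. INTRODUCTION

The routers of a wireless mesh network must be able to reach one another, and some locations cost more to equip than others. Kuo, Lin, and Tsai [1] observed that the usual measures of a deployment, such as coverage and throughput, are submodular. They therefore sought a single algorithm for all nondecreasing submodular objectives. For heterogeneous costs they obtained the ratio $(\Delta+1)O(\sqrt B)$.

Two improvements are now available. D'Angelo, Delfaraz, and Gilbert [2] removed the degree factor and kept $O(\sqrt B)$. Recent work of Belgi and Nutov [3], [4] leads to $O(\Delta\log B)$, which keeps the degree factor.

In the second bound, the factor $\Delta$ arises because a walk around a tree may pay for a vertex $\Delta$ times. This looks like an artifact of the method, especially since a quasi-polynomial-time algorithm achieves a logarithmic ratio for every degree [5]. Conditional hardness results exclude polylogarithmic ratios in polynomial time when the degree is unrestricted [4]. They leave room for a ratio such as $O(\sqrt\Delta\log B)$.

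We show that no such ratio is possible for an algorithm that accesses the objective through polynomially many evaluations. Our contributions are as follows. All the lower bounds are in the value oracle model and hold for randomized algorithms and matroid rank functions.

- For every fixed $\varepsilon>0$, polynomially many queries cannot achieve ratio $\Delta^{1-\varepsilon}B^{o(1)}$ (Corollary 1). To our knowledge, this is the first lower bound for the problem that is nearly linear in the degree.
- With $n^c$ queries, the ratio is $\Omega(\Delta/(c\log\Delta)^3)$, already for a budget with $\log B=O(c\log^2\Delta)$ (Corollary 2). At this budget, the bound is within a factor $(c\log\Delta)^{O(1)}$ of $O(\Delta\log B)$.
- For every fixed integer $a\ge1$, ratio $O(\log^a n)$ requires $n^{\Omega(\log n/\log\log n)}$ queries, even on graphs of maximum degree at most $\log^{2a+8}n$ (Corollary 3).

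Section II defines the problem and develops two tools. Section III constructs the hard instances and proves the main theorem. Section IV derives the corollaries and records the upper bound. Section V discusses related work, and Section VI concludes.

## II. PROBLEM DEFINITION AND TWO TOOLS

### A. Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are binary.

**Definition 1.** A set function $f$ is *submodular* if $f(Y)+f(Y')\ge f(Y\cup Y')+f(Y\cap Y')$ for all $Y,Y'$. It is a *(matroid) rank function* if, in addition, $f(\emptyset)=0$ and $f(Y\cup\{v\})-f(Y)\in\{0,1\}$ for all $Y$ and $v$.

We use two standard facts. A sum of rank functions that depend on pairwise disjoint sets of elements is a rank function. The minimum of a rank function and a nonnegative integer is a rank function.

**Problem 1** ([1]). The input to the Maximum Connected Submodular set function with Budget constraint (MCSB) problem is an undirected graph $G=(V,E)$, weights $w:V\to\mathbb Z^+$, an integer budget $B$, and a nondecreasing submodular function $f$ with $f(\emptyset)=0$. The task is to find $S\subseteq V$ such that

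1) $S$ is connected in $G$,
2) $w(S)\le B$,
3) $f(S)$ is maximized.

Let $n=|V|$. In the *value oracle model*, the algorithm knows $G$, $w$, and $B$, and it may adaptively query $f(Y)$ for arbitrary sets $Y\subseteq V$. Our lower bounds limit only the number of queries. For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation algorithm* always returns a connected set $S$ with $w(S)\le\beta B$, and $\alpha\,\mathbb E[f(S)]$ is at least the optimum for budget $B$. An ordinary approximation algorithm has $\beta=1$.

### B. Composing Rank Functions

Fix integers $d,K\ge2$. For an indexed family $(C_x)_{x\in X}$ of $d$-element subsets of a finite set $I$, and for $J\subseteq X$, put

$$C(J)=\bigcup_{x\in J}C_x,\qquad \mathrm{ov}(J)=d|J|-|C(J)|.$$

**Definition 2.** The family is *sparse* if $\mathrm{ov}(J)\le K|J|/2$ whenever $|J|\le2d$.

Our first tool makes any chosen members of a sparse family have small value, while the other members keep their full value. It adapts the matroids of Balcan and Harvey [6], with each element replaced by a rank function.

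Let $R$ be a positive integer. Let $g_s$, $s\in I$, be rank functions on a common ground set, all bounded by $R$. For $J\subseteq X$, define

$$H(J,Y)=R\big(K|J|-\mathrm{ov}(J)\big)+\sum_{s\notin C(J)}g_s(Y).$$

Given a set $X'\subseteq X$ of *penalized* indices, define

$$\Phi(Y)=\min\Big\{dR,\ \min_{J\subseteq X',\ |J|\le d}H(J,Y)\Big\}.\tag{1}$$

**Lemma 1.** If the family is sparse, then the following hold.

1) $\Phi$ is a rank function.
2) For every $J\subseteq X'$, $\ \Phi(Y)\le KR|J|+\sum_{s\notin C(J)}g_s(Y)$.
3) If $x\in X\setminus X'$ and $g_s(Y)=R$ for all $s\in C_x$, then $\Phi(Y)=dR$.

**Proof:** Sparsity gives $H(J,Y)\ge R|J|$ whenever $|J|\le2d$. Together with $H(\emptyset,\emptyset)=0$, this shows that $\Phi(\emptyset)=0$. It also shows that

$$H(J,Y)\ge\Phi(Y)\quad\text{for all }J\subseteq X'\text{ with }|J|\le2d.\tag{2}$$

Adding an element to $Y$ increases each integer $H(J,Y)$ by zero or one, so the same holds for $\Phi$.

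To prove submodularity, write $H(J,Y)=R(K-d)|J|+\sum_{s\in I}H_s(J,Y)$, where $H_s(J,Y)$ equals $R$ if $s\in C(J)$ and $g_s(Y)$ otherwise. We claim that

$$H_s(J,Y)+H_s(J',Y')\ge H_s(J\cup J',Y\cup Y')+H_s(J\cap J',Y\cap Y').$$

If $s$ lies in neither $C(J)$ nor $C(J')$, this is the submodularity of $g_s$. If it lies in exactly one of them, it follows from monotonicity. If it lies in both, the left side is $2R$ and the right side is at most $2R$. Summing over $s$ gives the same inequality for $H$.

Suppose that $\Phi(Y)$ and $\Phi(Y')$ are both less than $dR$. Apply the inequality for $H$ to minimizers $J,J'$ and use (2). This gives the submodular inequality for $\Phi$. Otherwise, say $\Phi(Y)=dR$. Then $\Phi(Y\cup Y')=\Phi(Y)$ and $\Phi(Y\cap Y')\le\Phi(Y')$. This proves 1).

Statement 2) follows from $\mathrm{ov}(J)\ge0$ if $|J|\le d$, and from $\Phi\le dR$ otherwise.

For 3), let $J\subseteq X'$ with $1\le|J|\le d$. Sparsity gives

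$$\mathrm{ov}(J)+|C_x\cap C(J)|=\mathrm{ov}(J\cup\{x\})\le K(|J|+1)/2\le K|J|.$$

Hence $H(J,Y)\ge R|C_x\cap C(J)|+R|C_x\setminus C(J)|=dR$. Also $H(\emptyset,Y)\ge dR$. ∎

### C. A Table of Words

From now until the end of Section III, fix integers $\Delta\ge3$, $c\ge1$, and $1\le h\le\lceil2\log\Delta\rceil$. Set

$$d=\Delta-1,\qquad M=\lceil d^{2/h}\rceil,\qquad \Sigma=[M]^{2h},\qquad q=|\Sigma|,$$

$$j=2c+3,\qquad P=2hj,\qquad L=P+1+j,\qquad N=q^{3L},\qquad K=48L^2.$$

Note that $q\ge d^4\ge16$ and $4ch\le L\le16ch$.

A *label* is an element of $[N]$. Each label $x$ will have a word $u_x\in\Sigma^d$. Its symbol $u_x(r)$ at position $r\in[d]$ consists of $2h$ digits $u_x(r)_i\in[M]$. For $x\in[N]$ and $z\in[N]^j$, define the $d$-element sets

$$A_x=\{(r,u_x(r)):r\in[d]\},\qquad T_z=\{(r,u_{z_1}(r),\dots,u_{z_j}(r)):r\in[d]\}.$$

**Lemma 2.** The words can be chosen so that the following hold.

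1) The families $(A_x)_{x\in[N]}$ and $(T_z)_{z\in[N]^j}$ are sparse.
2) If a label $y$ occurs at most $h$ times among labels $x_1,\dots,x_{2h}$, then at most $K$ positions $r$ satisfy $u_y(r)_i=u_{x_i}(r)_i$ for all $i\in[2h]$.

**Proof:** Choose all digits independently and uniformly, and put $\theta=12L$.

Fix a set $J$ of $t$ labels, where $1\le t\le2d$, and reveal its $dt$ symbols one at a time. For the family $(A_x)$, the quantity $\mathrm{ov}(J)$ counts the symbols that repeat an earlier symbol at the same position. Each symbol does so with conditional probability at most $2d/q$. Thus

$$\Pr[\mathrm{ov}(J)\ge\theta t]\le\binom{dt}{\theta t}\Big(\frac{2d}{q}\Big)^{\theta t}\le\Big(\frac{6d^2}{\theta q}\Big)^{\theta t}\le q^{-\theta t/2}=N^{-2t}.$$

The sum over all such $J$ is at most $\sum_{t\ge1}N^{-t}=1/(N-1)$.

Next fix labels as in 2), and condition on all words except $u_y$. Each position satisfies the equations with probability at most $M^{-h}=q^{-1/2}$, independently of the other positions. The probability that at least $K$ positions do so is at most

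$$(dq^{-1/2})^K\le q^{-K/4}=N^{-4L}.$$

There are at most $N^{2h+1}\le N^L$ choices of labels. Therefore some table satisfies both 2) and

$$\mathrm{ov}(J)\le\theta|J|\quad\text{for all }J\subseteq[N]\text{ with }|J|\le2d.\tag{3}$$

Fix such a table. The family $(A_x)$ is sparse by (3).

It remains to consider $(T_z)$. A point lying in $m\ge2$ of the sets $A_x$, $x\in J$, contributes $m-1\ge m/2$ to $\mathrm{ov}(J)$. Hence every nonempty $J$ in (3) has a member whose set shares at most $2\theta$ points with the other sets. Place this member last, remove it, and repeat. This orders $J$ so that each $A_x$ has at most $2\theta$ points in earlier sets.

Let $Z\subseteq[N]^j$ with $|Z|\le2d$. For each coordinate, order the labels occurring there in this way. Then order $Z$ lexicographically. Suppose that the point of $T_z$ at position $r$ belongs to an earlier set $T_{z'}$. At the first coordinate $b$ where the tuples differ, $z'_b$ precedes $z_b$, and $u_{z'_b}(r)=u_{z_b}(r)$. For fixed $z$, this can happen at no more than $2\theta j$ positions. Thus $\mathrm{ov}(Z)\le2\theta j|Z|\le K|Z|/2$. ∎

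## III. THE LOWER BOUND

We first explain the idea. A solution descends through $L$ levels, repeatedly buying a vertex that carries a label and has $d$ exits. An exit records only a short excerpt of the label's word. The graph therefore has at most $N^2$ vertices, although it contains a natural solution for each of the $N^j$ tuples of labels.

The objective does two things. It penalizes a solution whose late labels disagree with its early labels, and it penalizes every consistent tuple except a hidden one. Agreement is tested one digit at a time, over $2h$ levels. A wrong label passes all these tests at very few positions, while the analysis loses only a factor $M$, the number of values of a single digit. This is what brings the exponent of $\Delta$ close to one.

### A. The Graph

We first build a graph $G_0$ whose vertices are *ports* and *hubs*. A port of depth $t$ is a sequence of $t$ *messages*. The *root port* is the empty sequence.

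For $t=1,\dots,L$, each port $p$ of depth $t-1$, and each label $x$, create a hub $(p,x)$ of *level* $t$. Join it to $p$. For each $r\in[d]$, also join it to the port obtained by appending to $p$ the message

$$\begin{cases}(r,u_x(r))&\text{if }t\le P,\\ r&\text{if }t=P+1,\\ (r,u_x(r),u_x(\rho))&\text{if }t>P+1,\text{ where }\rho\text{ is message }P+1\text{ of }p.\end{cases}$$

Only ports created in this way exist, and equal sequences denote the same port. Every hub has degree $d+1=\Delta$. Every port has degree at most $2N$.

To obtain $G$, replace each port by a complete binary tree of depth $D=\lceil\log(2N)\rceil$, and attach the neighboring hubs to distinct leaves of this tree. The root of the tree *represents* the port. Let $v_0$ represent the root port. The maximum degree of $G$ is $\Delta$.

Put $W=4D+2$. Tree vertices have weight one, and hubs of level $t$ have weight $Wd^{L+1-t}$. The budget is

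$$B=(L+1)Wd^L.$$

**Claim 1.** We have $n\le N^2$ and $\Delta^{2ch}\le B\le n\le\Delta^{960ch}$.

**Proof:** Each level has at most $dq^2\le q^{9/4}$ possible messages, so there are at most $2q^{9L/4}$ ports. Each port accounts for at most $N$ hubs and fewer than $8N$ tree vertices. Thus $N\le n\le18Nq^{9L/4}\le N^2$.

Since $L\ge16$, we have $N\ge2^{192}$. Also $d^L\le N^{1/12}$, $L+1\le\log N$, and $W\le4\log N+10$. Hence $B\le N$. In the other direction, $B\ge d^L\ge\Delta^{L/2}\ge\Delta^{2ch}$.

Finally, $q\le4^hd^4\le4\Delta^8\le\Delta^{10}$, so $N^2\le\Delta^{60L}\le\Delta^{960ch}$. ∎

### B. The Objective Functions

An *end port* is a port of depth $L$. It has the form

$$\big(s_1,\dots,s_P,\ \rho,\ (\sigma_1,m_1,a_1),\dots,(\sigma_j,m_j,a_j)\big).$$

We associate three objects with it:

- its *challenge* $\sigma=(\sigma_1,\dots,\sigma_j)\in[d]^j$;
- its *digit string* $(\mu_1,\dots,\mu_P)\in[M]^P$, the concatenation of $m_1,\dots,m_j$;
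- its *point* $(\rho,a_1,\dots,a_j)\in[d]\times\Sigma^j$.

Our functions depend only on which end ports a set contains. On $G$, they depend in the same way on the representatives of the end ports.

Divide levels $1,\dots,P$ into $j$ consecutive *blocks* of $2h$ levels. For $t=2h(b-1)+i$, with $b\in[j]$ and $i\in[2h]$, define

$$\mathrm{dig}_t(x,\sigma)=u_x(\sigma_b)_i.$$

This is the digit that label $x$ at level $t$ predicts for challenge $\sigma$.

A *record* of length $t\le P$ is any sequence $\pi=((s_1,\mu_1),\dots,(s_t,\mu_t))$ with $s_k\in[d]\times\Sigma$ and $\mu_k\in[M]$. We write $\pi(s,\mu)$ for its extension by one pair. Let $U(\sigma,\pi)$ be the set of end ports with challenge $\sigma$ whose first $t$ messages and first $t$ digits are those listed in $\pi$. Put $R_t=d^{P+1-t}$.

Fix $Z\subseteq[N]^j$. By downward induction on $t=|\pi|$, we define a rank function $F_{\sigma,\pi}\le R_t$ that depends only on the elements of $U(\sigma,\pi)$.

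*Case 1: $t=P$.* For $s\in[d]\times\Sigma^j$, let $g_s(Y)=1$ if $Y$ contains an end port of $U(\sigma,\pi)$ with point $s$, and let $g_s(Y)=0$ otherwise. Define $F_{\sigma,\pi}$ by (1), using the family $(T_z)$, the penalized set $Z$, and $R=1$.

*Case 2: $t<P$.* For each $\mu\in[M]$, define $\Phi_{\sigma,\pi,\mu}$ by (1), using the family $(A_x)$ and

$$g_s=F_{\sigma,\pi(s,\mu)},\qquad R=R_{t+1},\qquad X'=\{x:\mathrm{dig}_{t+1}(x,\sigma)\ne\mu\}.$$

Then set

$$F_{\sigma,\pi}=\min\Big\{R_t,\ \sum_{\mu\in[M]}\Phi_{\sigma,\pi,\mu}\Big\}.\tag{4}$$

The summands in (4) depend on disjoint sets of end ports. By Lemmas 1 and 2, both cases therefore produce rank functions. For the same reason,

$$\sum_{\sigma\in[d]^j}F_{\sigma,\emptyset}$$

is a rank function, and it is bounded by $d^jR_0=d^L$. We denote this function by $f_0$ when $Z=[N]^j$, and by $f_z$ when $Z=[N]^j\setminus\{z\}$.

### C. Analysis

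The analysis has three parts. Lemma 3 gives a solution of full value for each $f_z$. Lemma 4 shows that every affordable connected set has small value under $f_0$. Lemma 5 shows that a query rarely distinguishes $f_z$ from $f_0$.

**Lemma 3.** For every $z\in[N]^j$, there is a connected set $S\ni v_0$ in $G$ with $w(S)\le B$ and $f_z(S)=d^L$.

**Proof:** Start at the root port. At every reached port of depth less than $L$, select one hub and all its $d$ exits. Use label $z_b$ at the levels of block $b$ and at level $P+1+b$. Use any label at level $P+1$.

This selects $d^{t-1}$ hubs of level $t$, so the hubs have total weight $LWd^L$. At most $2d^L$ ports are reached, and each is adjacent to at most two selected hubs. In each of their trees, select the paths from the representative to the leaves attached to these hubs. The added weight is at most $2d^L(2D+1)=Wd^L$. The resulting set $S$ is connected and has weight at most $B$.

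Fix $\sigma$. For $t\le P$, let $x_t$ be the label used at level $t$. Call a record *regular* if each of its pairs satisfies $s_k\in A_{x_k}$ and $\mu_k=\mathrm{dig}_k(x_k,\sigma)$. We show that $F_{\sigma,\pi}(S)=R_t$ for every regular record $\pi$ of length $t$.

If $t=P$, the points of the selected end ports in $U(\sigma,\pi)$ are exactly those of $T_z$, one for each $\rho$. Since $z$ is not penalized, Lemma 1(3) gives value $d=R_P$.

If $t<P$, take $\mu=\mathrm{dig}_{t+1}(x_{t+1},\sigma)$. The label $x_{t+1}$ is not penalized in $\Phi_{\sigma,\pi,\mu}$, and $\pi(s,\mu)$ is regular for all $s\in A_{x_{t+1}}$. By induction and Lemma 1(3), $\Phi_{\sigma,\pi,\mu}(S)=dR_{t+1}=R_t$. Equation (4) completes the induction.

Summing over $\sigma$ at $t=0$ gives $f_z(S)=d^L$. ∎

**Lemma 4.** Let $\beta\ge1$. If $S$ is connected in $G$ and $w(S)\le\beta B$, then

$$f_0(S)\le\beta MK(L+3)d^{L-1}.$$

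**Proof:** Assume $S\ne\emptyset$. Contracting the binary trees maps $S$ to a connected set of $G_0$ with the same hubs. Add a descending path from the root port to a vertex of this set, using at most one hub per level. Call the result $S'$. By monotonicity, $f_0(S)\le f_0(S')$.

Let $n_t$ be the number of level-$t$ hubs in $S'$. Then

$$\sum_{t=1}^Ln_td^{L-t}\le\frac{w(S)}{Wd}+2d^{L-1}\le\beta(L+3)d^{L-1}.$$

It therefore suffices to prove

$$f_0(S')\le MK\sum_{t=1}^Ln_td^{L-t}.\tag{5}$$

For a nonroot port $p$ of depth $t$, consider all ports extending $p$, including $p$ itself, together with all hubs $(p',x)$ at these ports. Every edge leaving this set joins $p$ to a hub of level $t$. Since $S'$ is connected and contains the root port, two facts follow. Every nonroot port of depth $t$ in $S'$ has a neighboring hub of level $t$ in $S'$. Also, if $(p,x)\in S'$, then $p\in S'$.

Choose one such hub as the *parent* of each nonroot port of $S'$, and let $p$ be the parent of $(p,x)$. Every vertex of $S'$ now has a unique chain of ancestors. In particular, all prefixes of a port of $S'$ lie in $S'$.

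Let $p=(s_1,\dots,s_t)\in S'$, where $t\le P$, and let $x_1,\dots,x_t$ be the labels of its ancestor hubs. Define

$$\pi_\sigma(p)=\big((s_k,\mathrm{dig}_k(x_k,\sigma))\big)_{k\le t},\qquad \mathrm{val}_\sigma(p)=F_{\sigma,\pi_\sigma(p)}(S').$$

We prove (5) in three steps.

*Step 1: Levels $1,\dots,P$.* Let $p\in S'$ have depth $t<P$, and write $\pi=\pi_\sigma(p)$. Let $J(p)=\{x:(p,x)\in S'\}$. For each $\mu$, apply Lemma 1(2) to $\Phi_{\sigma,\pi,\mu}$ with

$$J_\mu=\{x\in J(p):\mathrm{dig}_{t+1}(x,\sigma)\ne\mu\}.$$

Writing $A(J_\mu)=\bigcup_{x\in J_\mu}A_x$, we obtain

$$\mathrm{val}_\sigma(p)\le MKR_{t+1}|J(p)|+\sum_{\mu}\ \sum_{s\notin A(J_\mu)}F_{\sigma,\pi(s,\mu)}(S').$$

Consider a nonzero term of the double sum. Some end port of $S'$ extends the sequence $ps$, so $ps\in S'$. Let $(p,x)$ be the parent of $ps$. Since $s\in A_x$ and $s\notin A(J_\mu)$, we have $x\notin J_\mu$. Hence $\mu=\mathrm{dig}_{t+1}(x,\sigma)$.

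Thus $ps$ contributes for only one $\mu$, and its term equals $\mathrm{val}_\sigma(ps)$. The double sum is therefore at most $\sum_{s:\,ps\in S'}\mathrm{val}_\sigma(ps)$.

Iterate from the root port and sum over $\sigma$. Since $d^jR_t=d^{L-t}$,

$$f_0(S')\le MK\sum_{t=1}^Pn_td^{L-t}+\sum_\sigma\ \sum_{p\in S'\text{ of depth }P}\mathrm{val}_\sigma(p).\tag{6}$$

*Step 2: Level $P+1$.* Let $p\in S'$ have depth $P$ and ancestor labels $x_1,\dots,x_P$. Define $z(p)\in[N]^j$ as follows. If some label occurs more than $h$ times in block $b$, let $z(p)_b$ be that label. Otherwise let $z(p)_b=1$. In either case, every label other than $z(p)_b$ occurs at most $h$ times in block $b$.

Call an end port of $S'\cap U(\sigma,\pi_\sigma(p))$ *stray* if its point is not in $T_{z(p)}$. An end port determines both $\sigma$ and $p$, so it is stray for at most one pair $(\sigma,p)$.

Every tuple is penalized in $f_0$. Hence Lemma 1(2), with $J=\{z(p)\}$, bounds $\mathrm{val}_\sigma(p)$ by $K$ plus the number of stray end ports for $(\sigma,p)$. Moreover, $\mathrm{val}_\sigma(p)=0$ unless $S'$ contains a hub $(p,x)$, and at most $n_{P+1}$ ports of depth $P$ have such a hub. The double sum in (6) is therefore at most

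$$Kn_{P+1}d^{L-P-1}+\#\{\text{stray end ports}\}.\tag{7}$$

*Step 3: The last $j$ levels.* Consider a stray end port extending $p$. Let $y_1,\dots,y_j$ be the labels of its ancestor hubs at levels $P+2,\dots,L$. Its point is $(\rho,u_{y_1}(\rho),\dots,u_{y_j}(\rho))$, so $(y_1,\dots,y_j)\ne z(p)$. Let $b$ be the **last** index with $y_b\ne z(p)_b$. Charge the end port to its ancestor hub of level $t=P+1+b$.

Fix a hub that receives a charge. It determines the first $t-1$ messages, and hence $p$, $\rho$, $x_1,\dots,x_P$, and $z(p)$. Its own label is $y_b$. Every end port charged to it has $y_{b'}=z(p)_{b'}$ for all $b'>b$. Such an end port is therefore determined by $\sigma_b,\dots,\sigma_j$.

The end port also belongs to $U(\sigma,\pi_\sigma(p))$. Comparing the digits of block $b$ gives

$$u_{y_b}(\sigma_b)_i=u_{x_{2h(b-1)+i}}(\sigma_b)_i\qquad\text{for all }i\in[2h].$$

Since $y_b$ occurs at most $h$ times in this block, Lemma 2(2) leaves at most $K$ choices for $\sigma_b$. The hub thus receives at most $Kd^{j-b}=Kd^{L-t}$ charges.

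There are consequently at most $K\sum_{t=P+2}^Ln_td^{L-t}$ stray end ports. Together with (6) and (7), this proves (5). ∎

**Lemma 5.** For every $Y\subseteq V$, at most $N$ tuples $z$ satisfy $f_z(Y)\ne f_0(Y)$.

**Proof:** Consider the evaluation of $f_0(Y)$. For every $\sigma$ and every record $\pi$ of length $P$, fix a set $J$ attaining the inner minimum in (1). Each such set has at most $d$ tuples. Their union therefore has size at most

$$d\cdot d^j(dqM)^P\le(dq^2)^L\le N.$$

If $z$ is outside this union, removing it from the penalized set changes none of these minima. All values $F_{\sigma,\pi}(Y)$ with $|\pi|=P$ then stay the same. The remaining values are computed from them by formulas that do not involve $Z$. ∎

**Theorem 1.** There is an absolute constant $\gamma>0$ with the following property. For all integers $\Delta\ge3$, $c\ge1$, and $1\le h\le\lceil2\log\Delta\rceil$, there are an $n$-vertex graph of maximum degree $\Delta$ with positive integer vertex weights, a vertex $v_0$, a budget $B$, and a family $\mathcal F$ of matroid rank functions such that:

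1) $\Delta^{2ch}\le B\le n\le\Delta^{960ch}$.
2) For every $f\in\mathcal F$, some connected set containing $v_0$ has weight at most $B$ and value $f(V)>0$.
3) Let $\alpha,\beta\ge1$. Suppose that, for every $f\in\mathcal F$, a randomized algorithm makes at most $n^c$ value queries, returns a connected set $S$ with $w(S)\le\beta B$, and satisfies $\mathbb E[f(S)]\ge f(V)/\alpha$. Then

$$\alpha\beta\ge\gamma\,\frac{\Delta^{1-2/h}}{(ch)^3}.$$

**Proof:** Take $\mathcal F=\{f_z:z\in[N]^j\}$. Claim 1 gives 1). Lemma 3 gives 2), with $f_z(V)=d^L$.

For 3), fix the random bits of the algorithm. Simulate it with answers from $f_0$, and stop it if it attempts more than $n^c$ queries. The queried sets, together with the output if there is one, number at most $n^c+1\le2N^{2c}$. Call $z$ *hidden* if $f_z$ and $f_0$ agree on all these sets. By Lemma 5, the fraction of tuples that are not hidden is at most

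$$2N^{2c+1}/N^j=2/N^2\le1/d.$$

If $z$ is hidden, the run on $f_z$ is identical to the simulation. Its output $S$ is connected, has weight at most $\beta B$, and satisfies $f_z(S)=f_0(S)$. Lemma 4 then bounds its value. For any other $z$, the output has value at most $d^L$. The average value over $z$ is therefore at most

$$\big(\beta MK(L+3)+1\big)d^{L-1}\le96\,\beta ML^3d^{L-1}.$$

Averaging over the random bits shows that the same bound holds for the expected value on some fixed $f_z$. Hence $\alpha\beta\ge d/(96ML^3)$. The theorem follows from $d\ge\Delta/2$, $M\le2\Delta^{2/h}$, and $L\le16ch$. ∎

By 2), the theorem also applies when a gateway must be placed at $v_0$. Taking $\alpha=1$, it applies to the problem of finding a cheapest connected set that contains a base of the matroid.

## IV. CONSEQUENCES FOR THE MCSB PROBLEM

### A. Lower Bounds

The following statements concern randomized $(\alpha,\beta)$-approximation algorithms in the value oracle model. They hold even for matroid rank functions.

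**Corollary 1.** For every $\varepsilon>0$ and every polynomial bound on the number of queries, there is $\delta>0$ such that $\alpha\beta=O(\Delta^{1-\varepsilon}n^\delta)$ is impossible, even on instances with $B\le n$. In particular, polynomially many queries cannot achieve $\alpha\beta\le\Delta^{1-\varepsilon}B^{o(1)}$.

**Proof:** Choose $c$ so that, for large $n$ and $B\le n$, the algorithm makes at most $n^c$ queries. Put $h=\lceil4/\varepsilon\rceil$ and $\delta=\varepsilon/(3840ch)$, and let $\Delta\to\infty$. Theorem 1 gives $\alpha\beta=\Omega(\Delta^{1-\varepsilon/2})$. On the same instances, $\Delta^{1-\varepsilon}n^\delta\le\Delta^{1-3\varepsilon/4}$. The last assertion follows because $B\le n$ and $B\to\infty$. ∎

**Corollary 2.** Let $\Delta\ge3$, $c\ge1$, and $B'\ge\Delta^{960c\lceil2\log\Delta\rceil}$ be integers. Every algorithm that makes at most $n^c$ queries on instances of maximum degree $\Delta$ and budget $B'$ has

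$$\alpha\beta=\Omega\big(\Delta/(c\log\Delta)^3\big).$$

**Proof:** Take $h=\lceil2\log\Delta\rceil$, so that $\Delta^{2/h}\le2$. The instance of Theorem 1 has $B\le B'$. Multiply its weights by $\lfloor B'/B\rfloor$. The solutions in Theorem 1(2) then fit in budget $B'$. A set of new weight at most $\beta B'$ has original weight at most $2\beta B$, so Theorem 1(3) applies with $2\beta$ in place of $\beta$. ∎

**Corollary 3.** For every integer $a\ge1$, there is $\eta>0$ such that $n^{\eta\log n/\log\log n}$ queries do not suffice for $\alpha\beta=O(\log^an)$, even when $\Delta\le\log^{2a+8}n$ and $B\le n$.

**Proof:** Take $h=4$ and $\Delta=c^{2a+8}$, and let $c\to\infty$. By Theorem 1(1), $\log n=\Theta(c\log c)$, with constants depending on $a$. Thus $c=\Theta(\log n/\log\log n)$ and $\Delta\le\log^{2a+8}n$. With at most $n^c$ queries, Theorem 1 gives $\alpha\beta=\Omega(c^{a+1})$, which grows faster than $\log^an$. ∎

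### B. An Upper Bound Linear in the Degree

For completeness, we derive the upper bound quoted in the introduction. It is a routine consequence of [3], and a version for coverage objectives appears in [4, Theorem 3].

We use the following result of Belgi and Nutov [3, Theorem 3(i)]. The input is a digraph with nonnegative arc lengths, two endpoints, a length budget, an integer $s\ge2$, and a value oracle for a nondecreasing submodular $f$ with $f(\emptyset)=0$. Oracle answers are rationals of polynomial length. If a feasible walk exists, a deterministic polynomial-time algorithm finds one whose value is at least $f(Y)/O(\log s)$, for every set $Y$ of at most $s$ vertices lying on a feasible walk.

**Proposition 1.** For $\Delta\ge1$ and $B\ge2$, the MCSB problem has a polynomial-time $O(\Delta\log B)$-approximation algorithm.

**Proof:** Traverse a spanning tree of an optimal solution in depth-first order, omitting the final return to the root. Each vertex is visited at most $\Delta$ times, so the visits have total weight at most $\Delta B$.

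Cut the sequence of visits greedily into maximal segments of weight at most $B$. Any two consecutive segments together weigh more than $B$, so there are at most $2\Delta$ segments. By subadditivity, one of them has at least a $1/(2\Delta)$ fraction of the optimal value. It has at most $\min\{n,B\}$ distinct vertices.

Replace each edge by two arcs, and give the arc $(u,v)$ length $w(v)$. For every pair of endpoints $u,v$ with $w(u)\le B$, run the cited algorithm with length budget $B-w(u)$ and $s=\max\{2,\min\{n,B\}\}$. Every returned walk is a connected set of weight at most $B$. The segment above is feasible in one of these calls, so the best returned walk has the claimed value. ∎

Corollary 1 and Proposition 1 show that the least exponent $a$ for which polynomially many queries achieve ratio $O(\Delta^a)B^{o(1)}$ is $a=1$.

## V. RELATED WORK

Kuo, Lin, and Tsai [1] studied both homogeneous and heterogeneous costs. Their Theorem 5 is the bound $(\Delta+1)O(\sqrt B)$, and they removed the degree factor for unit disk graphs. D'Angelo, Delfaraz, and Gilbert [2] obtained $O(\sqrt B)$ on general graphs. Cervenjak et al. [7] give guarantees for homogeneous costs in terms of the radius of the optimum. Ghuge and Nagarajan [5] obtain ratio $O(\log k/\log\log k)$ for submodular tree orienteering in quasi-polynomial time, where $k$ is the size of the optimum and the function values are polynomially bounded.

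On the hardness side, the result of Halperin and Krauthgamer [8] on group Steiner trees implies nearly logarithmic conditional hardness for budgeted connected coverage. The works closest to ours are those of Hajiaghayi and Yun [9] and of Belgi and Nutov [4]. Under complexity assumptions, [9] excludes polynomial-time polylogarithmic approximation for directed Steiner trees. The paper [4] does so as well, and extends the result to coverage with vertex costs in undirected graphs. Their directed instances can have degree three, whereas Proposition 1 rules out such hardness for undirected graphs of degree three and polynomial budget. Our theorem determines, up to lower-order factors, how the undirected hardness grows with the degree. It is unconditional, but it uses a wider class of objectives, accessed through an oracle.

Several ingredients of our proof have precedents. Graphs of short prefixes, with geometrically decreasing prices for choices, appear in [4] and [9]. So do the degree reduction by binary trees and the device of fixing one history where paths merge. Lemma 1 is modeled on [6]. Hiding a planted function behind a reference function is the standard method for oracle lower bounds; see, e.g., [10]. The new ingredient is the nested rank function of Section III-B. It tests consistency digit by digit and limits the value per unit cost to an $MK/d$ fraction of that of a single hub level in the planted solution, although a hub has only $d$ exits.

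## VI. CONCLUSION

We showed that the two factors in the ratio $(\Delta+1)O(\sqrt B)$ cannot both be improved substantially with polynomially many value queries. If the dependence on the budget is subpolynomial, the dependence on the degree must be essentially linear.

Two questions remain open. Our hard objectives are matroid rank functions, and we do not know whether the exponent of $\Delta$ is also one for explicitly given coverage functions. We also do not know whether the full product $\Delta\log B$ is necessary when $B$ is much larger than the budgets in Theorem 1.
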